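# A Simple 2-Approximation for Partial Vertex Cover: Picking Vertices Early

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the PARTIAL VERTEX COVER problem we are given a graph with $n$ vertices, $m$ edges and positive vertex weights, and we seek a cheapest set of vertices that leaves at most $s$ edges uncovered. We give a short, self-contained proof of Mestre's theorem that the problem has a 2-approximation running in $O(n\log n+m)$ time, with unit-cost arithmetic on weights. The algorithm is deterministic and takes linear time after sorting the vertices. It uses no linear program, no guessing and no priority queue.

The same method gives the same ratio and running time for PARTIAL CAPACITATED VERTEX COVER, where each copy of a vertex covers a limited number of edges and any number of copies may be bought.

## 1 Introduction

A vertex cover must touch every edge of a graph. The PARTIAL VERTEX COVER problem relaxes this requirement: given $G=(V,E)$, weights $w:V\to\mathbb R_{>0}$ and an integer $s\ge 0$, we may leave up to $s$ edges untouched, and we wish to minimize the weight of the chosen vertices.

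The first 2-approximation, due to Bshouty and Burroughs [4], rounds a linear program. Combinatorial algorithms were then found by Hochbaum [10], by Bar-Yehuda [2], whose local-ratio algorithm takes $O(n^2)$ time, and by Gandhi, Khuller and Srinivasan [8]. Mestre [12] gave the bound $O(n\log n+m)$. His algorithm interleaves dual updates with guesses about the optimal solution, records a candidate cover for each guess, and maintains two priority queues. The analysis compares one candidate with a linear program strengthened by the correct guess.

This paper gives a simpler proof of that bound. We start from Bar-Yehuda's algorithm, in which vertices pay off their weights over time and are picked once fully paid. Finding the next fully paid vertex is what makes such algorithms expensive. We observe that the counting argument behind the ratio has one unit to spare per vertex. This lets us pick vertices a little early and still have ratio exactly 2. A three-line recursion then takes the place of the priority queues.

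Avoiding the queues also settles a point in the running time analysis of [12]. The keys of its minimum queue *increase* when a neighbor is picked, whereas Fibonacci heaps [6] support *decreases* in constant amortized time. Treating each increase as a deletion and an insertion gives only $O(m\log n)$, so that implementation appears to need a further argument. Our proof does not rely on it.

We also treat the capacitated version of the problem. Guha et al. [9] introduced it for $s=0$, Mestre [12] extended it to general $s$, and Bar-Yehuda et al. [3] gave a local-ratio treatment. Our procedure for picking vertices carries over, and only the final clean-up and its counting argument have to be replaced.

Several ingredients are borrowed. The payment rates, the use of minimal covers, and Lemma 1 without its "$+1$" are Bar-Yehuda's [2]; see also Fujito [7]. Paying in proportion to degree goes back to Clarkson [5]. Khuller, Vishkin and Young [11] pick nearly paid vertices to obtain ratio $2+\varepsilon$ for vertex cover. Halving time intervals is in the spirit of radix heaps [1]. Section 4 follows the local-ratio plan of [3] and adapts the charging of [9]. Our contribution is the use of the spare unit and the linear-time procedure that it allows.

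## 2 Residual Formulation

We may assume that $s<m$ and that no vertex is isolated. Let $\deg(v)$ be the degree of $v$ in $G$. A *cover* of a graph is a set of vertices that leaves at most $s$ of its edges uncovered. It is *minimal* if no vertex can be dropped from it. Let OPT be a cheapest cover of $G$.

To *pick* a vertex means to delete the edges still incident to it. The edges that remain after picking a set $C$ form the *residual graph*. Thus $X$ is a cover of the residual graph exactly when $X\cup C$ is a cover of $G$. Let $d_v$ be the residual degree of $v$, and define the *demand* $t$ and the *rate* $a_v$ by

$$t=\max\{0,\ (\text{number of remaining edges})-s\},\qquad a_v=\min\{d_v,t\}.$$

Rates never increase as vertices are picked. We call $v$ *live* if $a_v\ge1$. A picked vertex is not live, and some vertex is live if and only if $t\ge1$.

**Lemma 1.** *Suppose $t\ge1$, and let $X$ be a cover of the residual graph.*

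*(a) We have $\sum_{v\in X}a_v\ge t$.*

*(b) If $X$ is minimal, then $\sum_{v\in X}(a_v+1)\le 2t$.*

*Proof.* The set $X$ covers $t+\sigma$ remaining edges for some $\sigma\ge0$. Either some $v\in X$ has $a_v=t$, or $\sum_{v\in X}a_v=\sum_{v\in X}d_v\ge t$. This proves (a).

Part (b) is clear if $|X|=1$, since $a_v+1\le t+1\le 2t$. Suppose $|X|\ge2$, and let $p_v$ be the number of remaining edges whose only endpoint in $X$ is $v$. Minimality gives $p_v\ge\sigma+1$. Each covered edge is counted exactly twice in $\sum_{v\in X}(d_v+p_v)$, so

$$\sum_{v\in X}(a_v+1)\le\sum_{v\in X}(d_v+p_v-\sigma)=2(t+\sigma)-|X|\sigma\le 2t.\qquad\square$$

The "$+1$" in part (b) is the spare unit. In the next section we spend it to prove the following theorem. Throughout, arithmetic operations and comparisons take unit time.

**Theorem 1.** PARTIAL VERTEX COVER *has a deterministic 2-approximation algorithm with running time $O(n\log n+m)$.*

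## 3 Local-Ratio Algorithm

The algorithm has a *picking phase* and a *deletion phase*. In the picking phase a clock $z$ runs forward from 0, and every vertex pays off its weight at its current rate. The unpaid weight of $v$ at time $z$ is

$$r_v=w_v-\int_0^z a_v .$$

We pick live vertices, one at a time, until none is left. We are free to do so in any way that obeys two rules.

* **Rule 1.** No $r_v$ ever becomes negative.
* **Rule 2.** A vertex $v$ is picked only when $r_v\le z$.

At the end $t=0$, so the picked vertices form a cover. The deletion phase goes through them from last to first, and drops each one whose removal leaves a cover of $G$. The surviving set $S$ is returned.

**Lemma 2.** *If both rules are obeyed, then $w(S)\le 2\,w(\mathrm{OPT})$.*

*Proof.* Let $z_v$ be the time at which $v$ is picked, and let $T$ be the time of the last pick. By Rule 2, every $v\in S$ satisfies

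$$w_v\le z_v+\int_0^{z_v}a_v=\int_0^{z_v}(a_v+1).$$

Consider a time before $T$, and let $C$ be the set picked so far. Then $t\ge1$, and $S\setminus C$ is a cover of the residual graph. It is also minimal. Indeed, the deletion phase examined each $v\in S\setminus C$ while all of $S\cup C$ was still present, and could not drop it. Since OPT is also a cover of the residual graph, we get

$$w(S)\le\int_0^T\sum_{v\in S\setminus C}(a_v+1)\le 2\int_0^T t\le 2\sum_{v\in \mathrm{OPT}}\int_0^T a_v\le 2\,w(\mathrm{OPT}).$$

The last three inequalities are Lemma 1(b), Lemma 1(a) and Rule 1. $\square$

For the implementation we must move the clock without inspecting the vertices too often. The procedure below moves it forward by $\Delta$, looking only at a list $L$. If some vertices of $L$ might overpay, it takes two half steps and looks only at those.

```
ADVANCE(L, Δ)
1   for each v in L: if v is live and r_v ≤ z, pick v
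2   L' ← { v in L : r_v < a_v Δ }
3   if L' is empty, z ← z + Δ; else call ADVANCE(L', Δ/2) twice
```

Let $\rho_v=w_v/\deg(v)$. The picking phase works in *rounds*.

```
while some vertex is live
    Z ← max{ z, min{ ρ_v : v is live } }
    z ← Z
    ADVANCE({ v : v is live and ρ_v < 2Z }, Z)
```

**Lemma 3.** *This process obeys both rules, and each vertex $v$ belongs to the list $L$ of at most $20\deg(v)$ calls.*

*Proof.* Rule 2 is enforced by line 1. For Rule 1, say that $v$ is *safe until* $y\ge z$ if $r_v\ge a_v(y-z)$. Since rates never increase, such a vertex remains safe, and keeps $r_v\ge0$, up to time $y$. Every $v$ starts out safe until $\rho_v$, and a vertex that is no longer live pays nothing more. So the jump to $Z$ respects Rule 1, and the first call of a round has the following property: all vertices outside $L$ are safe until $z+\Delta$.

In any call with this property, all vertices outside $L'$ are safe until $z+\Delta$ after line 2. Hence both recursive calls inherit the property, and line 3 moves the clock only when every vertex is safe. This proves Rule 1.

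Now fix a round, and suppose that $v\in L'$ in a call at recursion depth $j\ge 0$, so that $\Delta=Z/2^j$. Then $v$ is live, and line 1 did not pick it. Therefore

$$Z\le z<r_v<a_vZ/2^j .$$

Also $v$ has already paid at least $a_vZ$, so $a_v\le w_v/Z$. It follows that $2^j<w_v/Z$. There are at most $2^j$ calls at depth $j$, so $v$ belongs to $L'$ in fewer than $2w_v/Z$ calls of the round. If $v$ takes part in the round at all, it is live at time $Z$, and so $w_v/Z\ge1$. Thus it belongs to $L$ in at most $1+4w_v/Z\le5w_v/Z$ calls.

In the first round in which $v$ takes part we have $\rho_v<2Z$, that is, $w_v/Z<2\deg(v)$. Since $Z$ at least doubles from each round to the next, the total is at most $5\cdot2\deg(v)\cdot(1+\frac12+\frac14+\cdots)=20\deg(v)$. $\square$

Every call has a nonempty list, so the process terminates, and the lists have total length $O(m)$. Three routine costs remain.

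*Starting a round.* We sort the vertices by $\rho_v$ once, and keep the live ones in a doubly linked list in this order. The vertices that take part in a round form a prefix of this list.

*Maintaining $a_u$ and $r_u$.* The quantity $r_u+a_uz$ changes only when $a_u$ does, so by storing it we can read $r_u$ in constant time. After $v$ is picked, $a_u$ can change only if $u=v$, or $u$ is a neighbor of $v$, or $\deg(u)>t$ for the new value of $t$. Vertices of the last kind form a prefix of a fixed list sorted by decreasing degree. Every pick lowers $t$, so $u$ is of this kind at most $\deg(u)$ times. All updates together take $O(m)$ time.

*The deletion phase.* We keep the number of uncovered edges, and test each vertex by scanning its edges.

Apart from sorting, the algorithm therefore takes $O(n+m)$ time. Together with Lemma 2, this proves Theorem 1.

## 4 Generalization

In PARTIAL CAPACITATED VERTEX COVER each vertex also has an integer capacity $k_v\ge1$. A solution buys $x_v\in\mathbb N_0$ copies of each vertex $v$. It assigns all but at most $s$ edges to one of their endpoints, with at most $k_vx_v$ edges going to $v$. Its cost is $\sum_v x_vw_v$.

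We run the same picking phase with rates $a_v=\min\{k_v,d_v,t\}$. Picking a vertex still deletes all its remaining edges. Lemma 3 and the maintenance of rates hold with the same proofs.

Let $x^*$ be an optimal solution. At any moment it assigns at least $t$ of the remaining edges. Among any $t$ of these, at most $\min\{k_vx_v^*,d_v,t\}\le x_v^*a_v$ go to $v$. In place of Lemma 1(a) we thus have

$$\sum_v x_v^*a_v\ge t. \tag{1}$$

The deletion phase is replaced by an *assignment phase*. It starts from the final residual graph, with $x=0$ and no edge assigned. It then undoes the picks from last to first, keeping at most $s$ edges unassigned. To undo the pick of $v$, we restore the edges that this pick deleted and take two steps.

1. Go through the restored edges $\{u,v\}$, and assign each to $u$ if fewer than $k_ux_u$ edges are currently assigned to $u$.
2. Let $x_v$ be the least number of copies of $v$ that can take enough of the other restored edges to leave at most $s$ edges unassigned. Assign to $v$ as many of those edges as these copies can hold.

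Step 2 is always possible, since at most $s$ edges were unassigned before the restoration. The phase ends with a feasible solution and takes $O(n+m)$ time.

**Lemma 4.** *After any pick is undone, $\sum_v x_v(a_v+1)\le 2t$. Here $x$ is the solution built so far, and $a_v$ and $t$ refer to the residual graph just before that pick.*

*Proof.* We have $t\ge1$, so the claim is clear if at most one copy has been bought. Assume there are at least two. Let $s-\sigma$ edges be unassigned, so that $t+\sigma$ are assigned.

Take $v$ with $x_v\ge1$, and let $q_v$ be the number of edges that it received in its own Step 2. The number of unassigned edges at the end of a Step 2 never falls from one such step to the next, so it was at most $s-\sigma$ then. With one copy fewer it would have been at least $s+1$. Hence

$$q_v\ge k_v(x_v-1)+\sigma+1 .$$

Give every assigned edge two coins. An edge assigned in Step 1 hands one coin to each endpoint. An edge assigned in Step 2 hands both to the vertex that received it.

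If $x_v\ge2$, then $v$ collects at least $2q_v\ge x_v(k_v+1)+2\sigma$ coins, because $(x_v-2)(k_v-1)\ge0$.

If $x_v=1$, then at least $a_v$ edges hand a coin to $v$. Indeed, either $k_v$ edges are assigned to $v$, or its copy has never been full. In the latter case every edge restored with $v$ was assigned, and every incident edge restored afterwards went to $v$, so all $d_v$ incident edges hand it a coin. Counting also the $q_v$ second coins, $v$ collects at least $a_v+1+\sigma$.

Since at least two copies have been bought, summing over the vertices gives $\sum_v x_v(a_v+1)+2\sigma\le2(t+\sigma)$. $\square$

Once set, $x_v$ never changes. So the computation in Lemma 2 applies to the final solution, with Lemma 4 and (1) in place of Lemma 1:

$$\sum_v x_vw_v\le\int_0^T\sum_{v\notin C}x_v(a_v+1)\le2\int_0^T t\le2\sum_v x_v^*\int_0^Ta_v\le2\sum_v x_v^*w_v .$$

**Theorem 2.** PARTIAL CAPACITATED VERTEX COVER, *with any number of copies of a vertex allowed, has a deterministic 2-approximation algorithm with running time $O(n\log n+m)$.*

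## 5 Conclusion

Both theorems rest on a counting inequality with one unit to spare per chosen vertex. That unit lets us pick a vertex before it is fully paid, and then $O(\deg(v))$ inspections of each vertex $v$ suffice. The only step that needs more than linear time is sorting the ratios $w_v/\deg(v)$. We leave open whether this step can be avoided for arbitrary real weights.
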